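# Euler Characteristic Curves of point clouds: the optimal stability constant in the plane and in dimension at least five

Claude

*Autonomous unpublished manuscript*

**Abstract.** Dłotko and Gurnari proved that Euler Characteristic Curves are stable in the $L_1$ norm. For the full Vietoris–Rips filtration of $n$ points, counting cells gives a Lipschitz constant of order $2^n$ with respect to perturbations of the points. We determine how far this can be lowered. Up to absolute constant factors, the optimal constant in $\mathbb R^d$ is $2^{n/5}$ for $d=2$, $3^{n/4}$ for $d=5,6$, and $4^{n/5}$ for $d\ge7$. The largest Euler characteristic, the largest total Betti number and the largest number of bars have the same orders. Dimensions three and four remain open. We also construct planar point clouds whose curves have quadratically many jumps.

## 1. Introduction

The Euler Characteristic Curve (ECC) records the Euler characteristic at every level of a filtration. Dłotko and Gurnari [6] bound the $L_1$ distance between two such curves by Wasserstein distances between persistence diagrams. They also give a direct, cell-by-cell argument [6, Proposition 3.4]. In one parameter it shows that moving each filtration value by at most $\epsilon$ changes the curve by at most $\epsilon$ times the number of cells.

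For a point cloud, the natural measure of noise is how far the points move. The full Vietoris–Rips filtration of $n$ points has $2^n-1$ cells, so the resulting constant is exponential. Most contributions of cells cancel, and one may hope that low-dimensional geometry forces nearly all of them to. In this paper we measure how much survives in the worst case. The contributions are:

- A proof that the optimal Lipschitz constant of the ECC of $n$ points in the plane is $\Theta(2^{n/5})$;
- A proof that it is $\Theta(3^{n/4})$ in dimensions five and six, and $\Theta(4^{n/5})$ in every dimension from seven on;
- The same orders, in the same dimensions, for the largest Euler characteristic, total Betti number and number of bars, and for the optimal 1-Wasserstein stability constant summed over all degrees;
- Planar point clouds whose ECC has $\Omega(n^2)$ jumps, matching the $O(n^2)$ bound on the list of contributions in [6, Section 4.3].

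The closest earlier result is Adamaszek's bound $4^{n/5}$ on the total Betti number of a flag complex with $n$ vertices [1], which also follows from work of Kozlov [12]. It concerns a single complex and ignores the ambient dimension. We show that its order is reached in $\mathbb R^7$ but not in $\mathbb R^6$, and that the plane reaches its square root. Adamaszek also proves a bound of about $1.250^n$ for independence complexes of triangle-free graphs, and gives bipartite examples growing like $1.160^n$. The graphs that govern the planar case are bipartite, but $2^{1/5}\approx1.149$, so bipartiteness alone cannot give our result.

Goff [9] bounds Betti numbers of Euclidean Vietoris–Rips complexes in a fixed degree, and Edelsbrunner and Pach [7] treat Čech complexes. Beers and Botnan [2] study extremal barcodes of abstract flag filtrations, one degree at a time. McCabe [13] obtains a $4^{n/5}$ lower bound on the size of approximations to the filtration of a general metric space. We are not aware of an earlier determination of the exponential growth rate in the plane or in dimensions five to seven.

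## 2. Euler characteristic curves and far graphs

Homology is reduced and has coefficients in a fixed field.

**Definition 2.1.** A *point cloud* is a list $X=(p_1,\dots,p_n)$ of points of $\mathbb R^d$, with repetitions allowed. For $Y=(q_1,\dots,q_n)$ put $\|X-Y\|_\infty=\max_i|p_i-q_i|$. For $t\ge0$, the complex $VR(X,t)$ consists of all sublists of diameter at most $t$, with no bound on their size. We set $ECC(X,t)=\chi(VR(X,t))$.

The filtration ends in a simplex, so all its bars are finite. Let $W(X,Y)$ be the sum over all degrees of the 1-Wasserstein distances, with $\ell_\infty$ ground metric, between the persistence diagrams of $X$ and $Y$. By [6, Proposition 3.2],
$$\|ECC(X)-ECC(Y)\|_1\le 2\,W(X,Y).\tag{1}$$

**Definition 2.2.** The *far graph* of $X$ at scale $t$ joins two points when their distance exceeds $t$. The *independence complex* $\operatorname{Ind}(G)$ of a graph $G$ consists of its independent sets. We write $b(G)$ for the sum of the Betti numbers of $\operatorname{Ind}(G)$, and $\tilde\chi(G)=\chi(\operatorname{Ind}(G))-1$.

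Thus $VR(X,t)$ is the independence complex of the far graph. Write $|G|$ for the number of vertices, and $N(v)$, $N[v]$ for open and closed neighbourhoods. We use three standard facts. For the first two see [1, Lemma 2.1, Remark 2.2 and inequality (5)], and for the third see [8].

- **(F1)** Both $b$ and $|\tilde\chi|$ are multiplicative over disjoint unions, and $|\tilde\chi|\le b$. The graph with no vertices has $b=1$, and a graph with an isolated vertex has $b=0$.
- **(F2)** If $N(v)=\{v_1,\dots,v_\delta\}$, then $b(G)\le\sum_h b\big(G-N[v_h]-\{v_1,\dots,v_{h-1}\}\big)$.
- **(F3)** If $v\ne v'$ and $N(v)\subseteq N(v')$, then deleting $v'$ preserves the homotopy type of $\operatorname{Ind}(G)$. We say that $v'$ *folds onto* $v$.

**Definition 2.3.** For a connected graph $F$, let $kF$ be the disjoint union of $k$ copies of $F$. Let $k_F(G)$ be the largest $k$ such that $kF$ is an induced subgraph of $G$. The *crown* $C$ is $K_{5,5}$ with a perfect matching removed.

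The complex $\operatorname{Ind}(C)$ consists of two simplices joined by five disjoint edges, so $b(C)=|\tilde\chi(C)|=4$. Similarly $b(K_q)=|\tilde\chi(K_q)|=q-1$.

## 3. Stability of Euler Characteristic Curves

**Definition 3.1.** Consider all clouds of $n$ points in $\mathbb R^d$. Let $L_d(n)$ and $W_d(n)$ be the least constants such that
$$\|ECC(X)-ECC(Y)\|_1\le L_d(n)\|X-Y\|_\infty,\qquad W(X,Y)\le W_d(n)\|X-Y\|_\infty .$$
Let $E_d(n)$ and $B_d(n)$ be the largest absolute Euler characteristic and the largest total Betti number of a complex $VR(X,t)$. Let $P_d(n)$ be the largest number of bars, counted over all degrees.

**Theorem 3.1.** *Put*
$$\rho_2=2^{1/5},\qquad \rho_5=\rho_6=3^{1/4},\qquad \rho_d=4^{1/5}\quad(d\ge7).$$
*There are absolute constants $c_1,c_2>0$ with the following property. If $n\ge20$, and $d=2$ or $d\ge5$, then each of $L_d(n)$, $W_d(n)$, $E_d(n)$, $B_d(n)$ and $P_d(n)$ lies between $c_1\rho_d^{\,n}$ and $c_2\rho_d^{\,n}$.*

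In this section we reduce the upper bounds to an estimate for links of edges. Sections 4 and 5 prove that estimate, and Section 6 gives the lower bounds.

### 3.1. Inserting one edge at a time

Call $X$ *generic* if its pairwise distances are positive and distinct. List its pairs as $e_1,\dots,e_N$, with lengths $\ell_1<\dots<\ell_N$. Let $G_j$ be the graph with edges $e_{j+1},\dots,e_N$, and put $\Delta_j=\operatorname{Ind}(G_j)$. For $e_j=uv$ let
$$H_j=G_{j-1}-N[u]-N[v].$$
This is the far graph at scale $\ell_j$ of the points closer than $\ell_j$ to both $u$ and $v$.

The simplices of $\Delta_j$ that are not in $\Delta_{j-1}$ are the unions of $\{u,v\}$ with an independent set of $H_j$. Hence the relative chain complex is the augmented chain complex of $\operatorname{Ind}(H_j)$, shifted by two, and
$$\dim H_*(\Delta_j,\Delta_{j-1})=b(H_j),\qquad \chi(\Delta_j)-\chi(\Delta_{j-1})=\tilde\chi(H_j).\tag{2}$$
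Let $\Lambda_d(n)$ be the maximum of $\sum_j b(H_j)$ over generic clouds.

**Proposition 3.2.** *We have $E_d(n)-1\le B_d(n)\le P_d(n)\le\Lambda_d(n)$ and $L_d(n)\le2W_d(n)\le4\Lambda_d(n)$.*

The proof uses a standard interpolation argument, as in [14].

*Proof.* Write $\Lambda=\Lambda_d(n)$. By (2), at most $b(H_j)$ bars of the filtration $\Delta_0\subset\dots\subset\Delta_N$ die at step $j$. So this filtration has at most $\Lambda$ bars.

Call a cloud $Z$ *compatible* with the order $e_1,\dots,e_N$ if $\ell_1(Z)\le\dots\le\ell_N(Z)$. Its diagrams are obtained by sending each bar $[j,j')$ to the point $(\ell_j(Z),\ell_{j'}(Z))$, where $\ell_0=0$. Every cloud is compatible with the order of a nearby generic cloud, so $P_d(n)\le\Lambda$. The first two inequalities are immediate.

If $Z$ and $Z'$ are compatible with the same generic order, matching corresponding bars gives $W(Z,Z')\le2\Lambda\|Z-Z'\|_\infty$. Now let $X$ be generic and $Y$ arbitrary. Along the segment from $X$ to $Y$, the squared distances are distinct nonzero polynomials. So the segment splits into finitely many closed pieces, each compatible with one generic order. Summing over the pieces gives $W(X,Y)\le2\Lambda\|X-Y\|_\infty$.

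For arbitrary $X$, apply the triangle inequality through a generic cloud tending to $X$. Finally, $L_d(n)\le2W_d(n)$ is (1). ∎

### 3.2. Few links are nearly extremal

Bounding each $b(H_j)$ by its largest possible value would lose a factor $n^2$. The next proposition avoids this loss.

**Proposition 3.3.** *Let $F$ be a connected graph with $q$ vertices, and let $0<\theta<1$. Suppose that a generic cloud satisfies $b(H_j)\le M\,\theta^{\,n-q\,k_F(H_j)}$ for all $j$. Then*
$$\sum_j b(H_j)\le M(q+1)\sum_{s\ge1}s^2\theta^s .$$

*Proof.* Let $J_s=\{j: n-q\,k_F(H_j)\le s\}$. It suffices to show that $|J_s|\le(q+1)s^2$.

If $j\in J_s$, then $|H_j|\ge n-s$, so both ends of $e_j$ have degree at most $s$ in $G_{j-1}$. That graph contains all later edges. Hence each vertex is an end of at most $s$ edges $e_j$ with $j\in J_s$.

Assume $J_s$ is nonempty, with least element $j_0$ and greatest element $j_1$. For $i=0,1$ choose an induced disjoint union $\mathcal F_i$ of copies of $F$ in $H_{j_i}$ that covers all points except a set $S_i$ of size at most $s$. Let $S$ consist of $S_1$ and the vertices of the copies in $\mathcal F_1$ that meet $S_0$. Then $S_0\subseteq S$ and $|S|\le(q+1)s$. We claim that every $e_j$ with $j\in J_s$ has an end in $S$, which finishes the proof.

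Suppose that $e_j=uv$ avoids $S$. Then $u$ lies in a copy $F_1$ in $\mathcal F_1$ that avoids $S_0$. This copy is a connected subgraph of $G_{j_0-1}$, so it is contained in one copy $F_0$ in $\mathcal F_0$. The two have equally many vertices and edges, so $F_1=F_0$.

Since $e_j$ is an edge of $G_{j_0-1}$ and $v\notin S_0$, it is an edge of $F_0$. It is therefore an edge of $G_{j_1}$, contradicting $j\le j_1$. ∎

## 4. Point clouds in the plane

### 4.1. Links are slash-free

We call the two sides of a bipartite graph *rows* and *columns*, and write $A(r,s)=1$ if row $r$ is adjacent to column $s$, and $A(r,s)=0$ otherwise.

**Definition 4.1.** A bipartite graph with ordered rows and ordered columns is *slash-free* if $A$ has no submatrix $\left(\begin{smallmatrix}0&1\\1&0\end{smallmatrix}\right)$.

These are the cocomparability bigraphs of [10]. The condition passes to induced subgraphs and is symmetric in rows and columns. We use it in the following form, and in its transpose.

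- **(D)** If $r<r'$, $A(r,s)=0$ and $A(r',s)=1$, then every column $s'\ge s$ adjacent to $r$ is adjacent to $r'$.

**Proposition 4.1.** *For a generic planar cloud, each $H_j$ is bipartite and has a slash-free ordering.*

The splitting into two sides is due to Clark, Colbourn and Johnson [5]. The second part is a variant of the crossing argument used in [4] and [9].

*Proof.* Place $e_j$ on the horizontal axis. The vertices of $H_j$ lie in the intersection of the two discs of radius $\ell_j$ centred at its ends. Each half of this lens lies in a Reuleaux triangle of diameter $\ell_j$, so it contains no edge of $H_j$.

Let the rows be the points on or above the axis, ordered from left to right. Let the columns be the other points, ordered from right to left. Suppose that $r<r'$ and $s<s'$, with $rs'$ and $r's$ longer than $\ell_j$, and $rs$ and $r's'$ not. Then
$$0<|r-s'|^2+|r'-s|^2-|r-s|^2-|r'-s'|^2=-2\langle r'-r,\;s-s'\rangle .$$
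The horizontal components of $r'-r$ and $s-s'$ are nonnegative, so their vertical components have opposite signs. Hence one of $rs'$ and $r's$ has smaller vertical extent than both $rs$ and $r's'$. By the left-to-right orders, its horizontal extent is at most the larger of theirs. Its length is therefore at most $\ell_j$, a contradiction. ∎

The rest of this section proves the following bound. Put $\mu=3^{1/8}$ and $\lambda=4/\mu^{10}$, and note that $\lambda>1$.

**Proposition 4.2.** *Every slash-free graph satisfies $b(G)\le\mu^{|G|}\lambda^{k_C(G)}$.*

In this section we only fold a vertex onto one on the same side. A *core* of $G$ is the result of folding for as long as possible.

The core is unique up to an isomorphism preserving the sides. Indeed, suppose $v$ and $v'$ can both be folded. If they are on the same side and have the same neighbours, then $G-v\cong G-v'$. Otherwise each can still be folded after the other is deleted, because inclusion is transitive. Uniqueness follows by induction on $|G|$. We may therefore bound the numbers of rows and of columns of a core using different sequences of folds.

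### 4.2. A recursion on quadrants

Let $G$ be slash-free, with rows $1,\dots,m$ and columns $1,\dots,m'$, where $m,m'\ge1$. Add a row $m+1$ and a column $m'+1$ that are adjacent only to each other. The enlarged matrix $A$ is still slash-free.

For a position $x=(r_x,s_x)$, let $Q(x)$ be the subgraph of the enlarged graph on the rows $\ge r_x$ and the columns $\ge s_x$. Let $G(x)$ be the corresponding subgraph of $G$. They differ by an isolated edge, so $b(Q(x))=b(G(x))$. We denote this number by $b(x)$.

**Definition 4.2.** Let $A(x)=1$ and $x\ne(m+1,m'+1)$. Let $z_1,\dots,z_k$ be the zeros of $A$ in $Q(x)$ that are minimal in the coordinatewise order, listed by increasing row and hence by decreasing column. Their rows are the *pivots* of $x$. A *child* of $x$ is a position $y=(r_{z_{h+1}},s_{z_h})$ with $A(y)=1$. For such a child we put $u_y=r_{z_h}$.

Because of the added row and column, $z_1$ lies in the first row of $Q(x)$ and $z_k$ in its first column. The set of children is preserved by transposition. We record three properties.

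- **(C1)** For a child $y$, both $u_y$ and $r_y$ are pivots, $r_x\le u_y<r_y$ and $s_x<s_y$. The position $(u_y,s_y)$ is a minimal zero. All entries of $Q(x)$ with row $<r_y$ and column $<s_y$ equal 1.
- **(C2)** If $y,y'$ are children with $r_y<r_{y'}$, then $r_y\le u_{y'}$ and $s_y>s_{y'}$.
- **(C3)** If $r_x\le r<r'$, $s\le s_x$, $A(r,s)=0$ and $r'$ is a pivot of $x$, then $A(r',s)=0$.

The first two follow from the definition. If the third failed, then by (D) every zero of row $r'$ in $Q(x)$ would have a zero above it in row $r$, so none would be minimal.

**Proposition 4.3.** *If $A(x)=0$, then $b(x)=0$. If $A(x)=1$ and $x\neq(m+1,m'+1)$, then $b(x)\le\sum_y b(y)$, where $y$ ranges over the children of $x$.*

This is similar to the decomposition of order complexes of two-dimensional posets into wedges of spheres; compare [3].

*Proof.* If $A(x)=0$, then by (D) every row of $Q(x)$ adjacent to column $s_x$ folds onto row $r_x$. Column $s_x$ is then isolated, so $b(x)=0$.

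Now let $A(x)=1$. The complexes $\operatorname{Ind}Q(z_h)$ are acyclic by the first part, and they cover $\operatorname{Ind}Q(x)$. Indeed, if an independent set has both rows and columns, its first row and first column give a zero. A set of rows lies in $Q(z_1)$, and a set of columns lies in $Q(z_k)$.

The union of the first $h$ of these complexes meets the next one in $\operatorname{Ind}Q(r_{z_{h+1}},s_{z_h})$. The Mayer–Vietoris sequence gives $b(x)\le\sum_h b(r_{z_{h+1}},s_{z_h})$. The terms that are not children vanish. ∎

### 4.3. Each branch loses many rows

Assume that $A(1,1)=1$ and that $G$ is not complete bipartite. By (C1), $(m+1,m'+1)$ is not a child of $(1,1)$.

Let $c_1,\dots,c_t$ be the children of $(1,1)$ that have children themselves, listed by increasing row. Write $c_i=(r_i,s_i)$ and $u_i=u_{c_i}$, and let $f_i\ge1$ be the number of children of $c_i$. Define $x_i$ and $\kappa_i$ as follows.

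- If $f_i\ge2$, put $x_i=c_i$ and $\kappa_i=1+\sum_{h\ne i}f_h$.
- If $f_i=1$, let $x_i$ be the child of $c_i$ and put $\kappa_i=1+\sum_h f_h$.

Proposition 4.3 gives $b(G)\le\sum_i b(x_i)$. We also have:

- **(C4)** If $h<h'$ and $y'$ is a child of $c_{h'}$, then $u_{y'}$ is not a pivot of $c_h$.

This follows from (C3), since $r_h\le u_{h'}<u_{y'}$ and $s_{h'}<s_h$, while $A(u_{h'},s_{h'})=0$ and $A(u_{y'},s_{h'})=1$.

**Proposition 4.4.** *The core of $G(x_i)$ has at most $m-\kappa_i$ rows and at most $m'-\kappa_i$ columns.*

*Proof.* By symmetry it suffices to count rows. Put $x=x_i$ and $w=u_x$, so that $u_i\le w<r_x$ and $A(w,s_x)=0$. By the transpose of (D), every column of $G(x)$ adjacent to $w$ folds onto column $s_x$. Let $H$ be the result of these folds. Then $A(w,s)=0$ for every column $s$ of $H$.

Call a row of $G$ *lost* if it precedes $r_x$, or if it folds in $H$ onto an earlier row of $H$. Deleting the lost rows of $H$ from last to first is a sequence of folds. It remains to find $\kappa_i$ lost rows.

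Row 1 is lost. Let $y$ range over the children of all $c_h$ with $h\ne i$, and also over the child of $c_i$ if $f_i=1$. For a child $y$ of $c_h$ define
$$\phi(y)=\begin{cases}r_y&\text{if }h<i\text{ and }u_y\ge r_x,\\ u_y&\text{otherwise.}\end{cases}$$
Each $\phi(y)$ exceeds 1. We show that these rows are lost and distinct.

*Case 1: $u_y<r_x$.* This includes $y=x$. Here $\phi(y)=u_y$ is lost by definition.

*Case 2: $h>i$ and $u_y\ge r_x$.* We have $A(u_y,s_h)=1$ and $s_h<s_x$. By (D), it suffices to find a row $r$ with $r_x\le r<u_y$ and $A(r,s_h)=0$. If $u_h\ge r_x$, take $r=u_h$. Otherwise $r_i\le u_h<r_x$, so $x$ is a child of $c_i$ and $r_x$ is a pivot of $c_i$. Then (C3) gives $A(r_x,s_h)=0$. In particular $r_x\ne u_y$, and we take $r=r_x$.

*Case 3: $h<i$ and $u_y\ge r_x$.* Now $r_h\le w<u_y$. Since $(u_y,s_y)$ is a minimal zero of $Q(c_h)$, we have $A(w,s_y)=1$. In particular $s_y\le m'$, and so $r_y\le m$.

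Let $s<s_y$ be a column of $H$, so that $A(w,s)=0$. If $A(u_y,s)=1$, then (D) would give $A(u_y,s_y)=1$, which is false. So $u_y$ has no neighbour in $H$ before column $s_y$. From column $s_y$ on, every neighbour of $u_y$ is adjacent to $r_y$, again by (D). Hence $r_y$ folds onto $u_y$ in $H$.

*Distinctness.* First let $y,y'$ be children of the same $c_h$, with $u_y<r_y\le u_{y'}<r_{y'}$. If $\phi(y)=r_y$, then also $\phi(y')=r_{y'}$. So the two values differ in all cases.

Now let $y$ and $y'$ be children of $c_h$ and $c_{h'}$, with $h<h'$, and suppose that $\phi(y)=\phi(y')$. This row is a pivot of $c_h$, so (C4) forces $\phi(y')=r_{y'}$. Then $h<h'<i$ and the common value exceeds $r_x$. It follows that $u_y\ge r_x$ and $\phi(y)=r_y$.

Since $u_y$ is a pivot of $c_h$ and $r_h\le u_{h'}<u_y$, property (C3) gives $A(u_y,s_{h'})=0$. As $u_y\ge r_x>r_{h'}$, this is a zero in the first column of $Q(c_{h'})$. Thus every pivot of $c_{h'}$ is at most $u_y$. So $r_{y'}\le u_y<r_y$, a contradiction. ∎

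### 4.4. The induction

*Proof of Proposition 4.2.* We use induction on $|G|$. If one side is empty, or $G$ is complete bipartite, or $A(1,1)=0$, then $b(G)\le1$. Otherwise we are in the setting of Section 4.3.

Let $t_1$ be the number of indices with $f_i=1$, let $t_2$ be the number with $f_i\ge2$, and put $p=t_1+2t_2$. Then $\kappa_i\ge p+1$ for the first kind of index, and $\kappa_i\ge p-1$ for the second. The core of $G(x_i)$ is an induced subgraph of $G$, so its value of $k_C$ is at most $k_C(G)$. Induction and Proposition 4.4 give
$$\frac{b(G)}{\mu^{|G|}\lambda^{k_C(G)}}\le\sum_i\mu^{-2\kappa_i}\le\frac{t_1+\sqrt3\,t_2}{3^{(p+1)/4}} .$$
The numerator is at most $p$, and $p\le3^{(p+1)/4}$ for every integer $p\ge0$ other than 4. If $p=4$ and $t_2\ge1$, the numerator is at most $2+\sqrt3<3.74$, while $3^{5/4}>3.94$.

It remains to treat $t=4$ with all $f_i=1$, so that all $\kappa_i=5$. If one of the four cores has at most $|G|-11$ vertices, the ratio above is at most $(3+\mu^{-1})/3^{5/4}$. This is less than 1, since $3+\mu^{-1}<3.88$. So assume that each core has exactly $m-5$ rows and $m'-5$ columns. We show that $G$ has a crown as a component.

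The assumption gives $r_{x_i}\le6$ for all $i$. Since $2\le r_1<\dots<r_4<r_{x_4}$, we get $r_i=i+1$, and then $u_i=i$ by (C2). Also $i+1\le u_{x_i}<r_{x_i}\le6$. Both $u_{x_i}$ and $r_{x_i}$ are pivots of $c_i$, so by (C4) they differ from $u_{x_h}$ for $h>i$. Taking $i=4,3,2,1$ in turn gives $u_{x_i}=i+1$ and $r_{x_i}=6$. By symmetry,
$$c_i=(i+1,\,6-i),\qquad x_i=(6,6)\qquad(i=1,\dots,4).$$

The positions $(u_i,s_i)=(i,6-i)$, and by symmetry $(5,1)$, are minimal zeros of $A$. So in the leading $5\times5$ block the antidiagonal is zero and the entries before it equal 1. Each entry after it lies in some $Q(c_i)$ and equals 1 by (C1). The block is therefore a crown.

If row $i+1=u_{x_i}$ had a neighbour among the columns $\ge6$, that column would fold out of $G(6,6)$, as in the proof of Proposition 4.4. The core would then have fewer than $m'-5$ columns. So rows $2,\dots,5$ have no neighbours outside the block. Neither does row 1, by (D) applied to $A(1,5)=0$ and $A(2,5)=1$. The same holds for the columns.

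Thus $G=C\sqcup G'$, and
$$b(G)=4\,b(G')\le\mu^{10}\lambda\cdot\mu^{|G'|}\lambda^{k_C(G')}\le\mu^{|G|}\lambda^{k_C(G)}.\qquad∎$$

*Proof of the upper bounds in Theorem 3.1 for $d=2$.* Put $\theta=3^{1/8}/2^{1/5}$, which is less than 1 because $3^5<2^8$. Propositions 4.1 and 4.2 give
$$b(H_j)\le\mu^n\lambda^{k_C(H_j)}=2^{n/5}\,\theta^{\,n-10\,k_C(H_j)} .$$
Apply Proposition 3.3 with $F=C$, and then Proposition 3.2. ∎

## 5. Point clouds in higher dimensions

We first refine the induction of [1] by keeping track of its best components. Kahn and Park [11] use induced subgraphs in a similar way for maximal independent sets. Put $\tau=5^{1/6}$, so that $\tau<3^{1/4}<4^{1/5}$.

**Proposition 5.1.** *Every graph $G$ has an induced subgraph $kK_4\sqcup k'K_5$, with $k,k'\ge0$, such that*
$$b(G)\le3^k\,4^{k'}\,\tau^{|G|-4k-5k'} .$$

*Proof.* Let $\omega(G)$ be the maximum of $3^k4^{k'}\tau^{-4k-5k'}$ over such subgraphs. It does not increase on passing to an induced subgraph. We prove $b(G)\le\omega(G)\tau^{|G|}$ by induction.

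The claim holds for the graph with no vertices. If $G$ has an isolated vertex, or a component $K_4$ or $K_5$, it follows from (F1). Otherwise apply (F2) at a vertex $v$ of minimum degree $\delta\geq1$.

Each of the $\delta$ terms loses at least $\delta+1$ vertices. This suffices when $\delta\notin\{3,4\}$, since then $\delta\le\tau^{\delta+1}$.

Let $\delta\in\{3,4\}$. If every term lost exactly $\delta+1$ vertices, each $v_h$ would have degree $\delta$ and be adjacent to $v_1,\dots,v_{h-1}$. Then $N[v]$ would be a component $K_{\delta+1}$. So some term loses at least $\delta+2$ vertices. We conclude from
$$2\tau^{-4}+\tau^{-5}<0.95,\qquad3\tau^{-5}+\tau^{-6}<0.99.\qquad∎$$

**Proposition 5.2.** *There is an integer $k_0$ such that no far graph of a cloud in $\mathbb R^6$, at a positive scale, contains $k_0K_5$ as an induced subgraph.*

*Proof.* Suppose that arbitrarily many copies can occur. Normalise the scale to 1 and put one of their points at the origin. Points in different copies are within distance 1, so all the points are within distance 2 of the origin.

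By the pigeonhole principle there is a sequence of pairs of copies $(a_1,\dots,a_5)$ and $(a'_1,\dots,a'_5)$ with $|a'_i-a_i|\to0$. For $i\ne h$ they satisfy
$$|a_i-a_h|,\ |a'_i-a'_h|\ >\ 1\ \ge\ |a'_i-a_h|,\ |a_i-a'_h| .\tag{3}$$
In particular $a_i'\ne a_i$. Pass to a subsequence along which $a_i\to v_i$ and $(a'_i-a_i)/|a'_i-a_i|\to\nu_i$. By (3), the $v_i$ are the vertices of a regular 4-simplex with unit edges.

Expanding the squares in (3) gives
$$\langle a'_i-a_i,\,a_i-a_h\rangle<0,\qquad\langle a'_i-a_i,\,a'_i-a'_h\rangle>0,\qquad\langle a'_i-a_i,\,a'_h-a_h\rangle<0 .$$
The first two inequalities imply $\langle\nu_i,v_i-v_h\rangle=0$ for all $h\ne i$. So every $\nu_i$ lies in the two-dimensional space orthogonal to the simplex. The third implies $\langle\nu_i,\nu_h\rangle\le0$. But a plane contains at most four unit vectors with pairwise angles at least $\pi/2$. ∎

*Proof of the upper bounds in Theorem 3.1 for $d\ge5$.* Apply Proposition 5.1 to $H_j$, obtaining $k$ and $k'$. In any dimension, $\tau<3^{1/4}$ gives
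$$b(H_j)\le4^{k'}3^{(n-5k')/4}\le4^{n/5}\,\theta^{\,n-5\,k_{K_5}(H_j)},\qquad\theta=3^{1/4}/4^{1/5}.$$
For $d\le6$ we have $k'<k_0$, and so
$$b(H_j)\le4^{k_0}\,3^k\tau^{n-4k}\le4^{k_0}\,3^{n/4}\,\theta^{\,n-4\,k_{K_4}(H_j)},\qquad\theta=\tau/3^{1/4}.$$
In both cases Propositions 3.3 and 3.2 finish the proof. ∎

## 6. Examples

**Proposition 6.1.** *Suppose that $kF$, with $k\ge2$, is the far graph of a cloud in $\mathbb R^d$ at a scale $t>0$. Put $f=|\tilde\chi(F)|$. Then $E_d(n)\ge f^k-1$ and $L_d(n)\ge f^k/2$ for all $n\ge k|F|$.*

*Proof.* Repeat a point to obtain a cloud $X$ of size $n$. By (F3) and (F1), $|ECC(X,t)-1|=f^k$. This gives the first bound.

Since $k\ge2$, the diameter of $X$ is at most $2t$. Translate one point to the origin and put $Y=(1+\delta)X$, so that $\|X-Y\|_\infty\le2\delta t$. Let $ECC(X)$ have jumps $g_h$ at the positive scales $t_h$. The curve of $Y$ has the same jumps at the scales $(1+\delta)t_h$. For small $\delta>0$,
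$$\|ECC(X)-ECC(Y)\|_1=\delta\sum_h t_h|g_h|\ge\delta t\sum_{t_h>t}|g_h|\ge\delta t\,f^k,$$
because the curve ends at the value 1. ∎

### 6.1. Crowns in the plane

Suppose that each row and each column carries a pair of real numbers $(x,\alpha)$. Place a row at the point
$$\Big(\epsilon x,\ \tfrac12+\tfrac{\epsilon^2}{2}(\alpha-x^2)\Big),$$
and a column at the negative of the point given by this formula. As $\epsilon\to0$, points on the same side are at distance $O(\epsilon)$. The squared distance from a row $r$ to a column $s$ is
$$1+\epsilon^2M(r,s)+O(\epsilon^4),\qquad M(r,s)=\alpha_r+\alpha_s+2x_rx_s.\tag{4}$$
Clusters near antipodal points are a familiar source of large Betti numbers; see [9].

**Proposition 6.2.** *For every $k$, the graph $kC$ is a far graph in $\mathbb R^2$.*

*Proof.* Index both rows and columns by pairs $(g,i)$ with $1\le g\le k$ and $-2\le i\le2$. Assign $x=10g+i$ and $\alpha=2i^2-x^2$. Then
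$$M\big((g,i),(g',i')\big)=2i^2+2i'^2-\big(10(g-g')+i-i'\big)^2 .$$
This equals $(i+i')^2$ when $g=g'$, and is at most $16-36$ otherwise. Take $\epsilon$ small and $t^2=1+\epsilon^2/2$. A row and a column are far exactly when $g=g'$ and $i+i'\ne0$. ∎

### 6.2. Cliques in dimensions four, five and seven

**Proposition 6.3.** *For every $k$, the graphs $kK_3$, $kK_4$ and $kK_5$ are far graphs in $\mathbb R^4$, $\mathbb R^5$ and $\mathbb R^7$, respectively.*

*Proof.* Let $v_1,\dots,v_q$ be the vertices of a regular simplex with unit edges, centred at the origin of $\mathbb R^{q-1}$. They have squared norm $R_q^2=(q-1)/(2q)$ and pairwise inner product $-1/(2q)$. In $\mathbb C^{q-1}=\mathbb R^{2q-2}$ put
$$a_i^q(g)=e^{\sqrt{-1}\,g/k}\,v_i,\qquad g=1,\dots,k .$$
For $i\ne h$,
$$|a^q_i(g)-a^q_h(g')|^2=1-\frac1q\Big(1-\cos\frac{g-g'}k\Big).$$
For $i=h$ the squared distance is less than $1-\cos1$. So distinct points with the same $g$ are at distance 1, and all other distances are smaller. This realises $kK_q$ in $\mathbb R^{2q-2}$, and proves the first claim.

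To save a dimension we combine two such families in orthogonal subspaces, as in Lenz's unit distance configurations. Let $q\in\{2,3\}$, and define $z>0$ by $4z^2=1-R_2^2-R_q^2$. For small $\eta>0$ put $z_g=z-\eta g$. Define $\sigma_g,\sigma'_g>1$ by
$$\sigma_g^2R_2^2+2z_g^2=R_2^2+2z^2,\qquad\sigma_g'^2R_q^2+2z_g^2=R_q^2+2z^2 .$$
In $\mathbb R^2\times\mathbb R^{2q-2}\times\mathbb R$ take the two families of points
$$\big(\sigma_g\,a^2_i(g),\,0,\,z_g\big),\qquad\big(0,\,\sigma'_g\,a_h^q(g),\,-z_g\big).$$
Between the families, the squared distance for indices $g$ and $g'$ is
$$\sigma_g^2R_2^2+\sigma_{g'}'^2R_q^2+(z_g+z_{g'})^2=1-\eta^2(g-g')^2 .$$
Within a family, distinct points with the same $g$ are at distance greater than 1. For different $g$, the distances tend to limits below 1 as $\eta\to0$.

So for small $\eta$ and $t^2=1-\eta^2/2$, the far graph is $kK_{q+2}$, and it lies in $\mathbb R^{2q+1}$. ∎

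*Proof of the lower bounds in Theorem 3.1.* Apply Proposition 6.1 with $k=\lfloor n/|F|\rfloor$. Take $F=C$ for $d=2$, $F=K_4$ for $d=5,6$, and $F=K_5$ for $d\ge7$. In each case $f^{1/|F|}=\rho_d$, which gives the bounds for $E_d$ and $L_d$. The inequalities of Proposition 3.2 give the other three. ∎

### 6.3. The list of contributions

The algorithms of [6] store an ECC as a list of filtration values and signed contributions. However much cancellation is performed, the list needs one entry for each jump.

**Proposition 6.4.** *For every $m\ge2$ there are $6m$ points in the plane whose ECC has at least $(m-1)^2$ jumps.*

*Proof.* For $l=1,\dots,m$ put $\gamma_l=(m+1-l)^2$ and $\delta_l=l^2-(m+1)^2-\frac12$. Since $\gamma_l/l$ is strictly decreasing, we can choose $\xi_i$ so that $\gamma_l-2l\xi_i$ is positive for $l<i$ and negative for $l\ge i$. Use (4) with the following pairs $(x,\alpha)$:
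$$\begin{array}{llll}\text{rows:}&u_l=(-\xi_l,\,-\eta l),&w_l=(m+1-l,\,\delta_l),&z'_l=(-Tl,\,\gamma_l),\\ \text{columns:}&u'_l=(\xi_l/T,\,-\eta l/m),&w'_l=(-(m+1-l)/T,\,\delta_l),&z_l=(l,\,\gamma_l).\end{array}$$
Choose $\eta>0$ small, then $T$ large, then $\epsilon$ small. The entries of $M$ behave as follows.

- $M(u_i,u'_j)=-\eta(i+j/m)+O(1/T)$. These values are distinct, close to 0, and decreasing in $i$ and in $j$.
- $M(u_i,z_l)$ and $M(z'_l,u'_i)$ are bounded away from 0, and are positive exactly when $l<i$.
- $M(w_i,z_l)=M(z'_l,w'_i)=(i-l)^2-\frac12$.
- All other entries are less than $-1$.

Hence no other pair has the same length as $u_iu'_j$. Fix $i,j<m$. In (2), the graph $H$ belonging to this pair is the disjoint union of an unprimed and a primed part.

The unprimed part consists of the $u_l$ with $l>i$, the $z_l$ with $l\ge i$, and all the $w_l$. The only neighbour of $u_{i+1}$ is $z_i$, so all other neighbours of $z_i$ fold onto $u_{i+1}$. What remains is the edge $u_{i+1}z_i$ and a star joining $w_i$ to the $z_l$ with $l>i$. The star folds to an edge.

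The primed part is treated in the same way. So $H$ folds to four disjoint edges and $|\tilde\chi(H)|=1$. By (2), the curve jumps at each of these $(m-1)^2$ lengths. ∎

## 7. Conclusions

The stability of Euler Characteristic Curves does not give a subexponential Lipschitz constant for point clouds, even in the plane. The cell count $2^n$ can nevertheless be replaced by $O(2^{n/5})$ there, and this order is optimal. Since $L_d$ and $W_d$ have the same order in the dimensions we settle, passing through the Wasserstein bound (1) loses only a constant factor in the worst case. These statements concern the full complex on worst-case inputs, and say nothing about typical data.

We have not determined the growth rate in dimensions three and four. The five quantities of Theorem 3.1 are nondecreasing in $d$, so in both dimensions they are $O(3^{n/4})$. They are $\Omega(2^{n/5})$ for $d=3$, and $\Omega(2^{n/3})$ for $d=4$ by Propositions 6.1 and 6.3.
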